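# Second-order Inequalities between Predictive and Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the Kolmogorov complexity of a string of length $n$ be if its predictive complexity is at most $tn$? The leading term $nh(t)$ is known. We find the logarithmic term that follows it. This term is governed by an explicit exponent $\alpha(t)\in(0,\frac12)$ that varies continuously with $t$. For the square loss and similar losses, we count up to a constant factor the strings on which a strategy can have loss at most $tn$. We also prove a non-linear inequality between logarithmic and square-loss complexity that is sharp up to an additive constant. Finally, we find the second term of the worst-case ratio of Kolmogorov to predictive complexity.

## 1 Introduction

An on-line predictor reads binary outcomes one at a time and pays for each forecast according to a loss function. The predictive complexity $KG(x)$, introduced by Vovk and Watkins [2], is the total loss of an ideal predictor on the string $x$. For the logarithmic loss it is the a priori complexity $KM(x)$, which is close to the prefix complexity $K(x)$.

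Vyugin and V'yugin [1] studied how large $K$ can be when $KG$ is small, for bounded losses under which a wrong categorical prediction costs $a$. They gave $a^{-1}\log n$ as the leading term of the largest ratio $K(x)/KG(x)$ at length $n$. They also considered the largest value $h_n(t)$ of $K(x)/n$ subject to $KG(x)\le tn$. They bounded its limit points between $H(t/a)$ and $H(t/(a(1-\epsilon)))+O(t)$, where $H$ is the Shannon entropy.

The limit $h(t)$ of $h_n(t)$ can be read from other work, and we do not claim it as new. Kalnishkan [3] characterized the linear inequalities between predictive complexities. Kalnishkan, Vyugin and Vovk [5], extending Fortnow and Lutz [4], described all relations between complexities per symbol in terms of generalized entropies. The same three authors [6] determined the exponential rate at which the fraction of strings decays as their complexity drops below the trivial maximum. To our knowledge, the second-order term at intermediate levels $t$ has not been determined.

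We determine it here. For the square loss, write $t=p(1-p)$ with $0<p<\frac12$. Then $h(t)=H(p)$, and the new exponent is
$$\alpha(t)=\frac12-\frac{p(1-p)}{1-2p}\,\ln\frac{1-p}{p}.$$
It tends to $\frac12$ as $t\to0$ and to $0$ as $t\to\frac14$. For $t$ bounded away from zero we prove the following.

- The largest number of strings of length $n$ on which a strategy can have loss at most $tn$ is $\Theta(e^{nh(t)}n^{-\alpha(t)})$ (Theorem 3).
- If $KG(x)\le tn$, then $KM(x)\le nh(t)+\alpha(t)\ln n+O(1)$. For every large $n$, equality is attained at most levels $t$ (Theorem 4).

These finite estimates give exact lower and upper limits for the second-order term of $h_n(t)$. Theorem 2 states them for every loss function considered in [1], at every level satisfying a local smoothness and curvature condition. Theorem 1 refines the ratio theorem of [1].

The main step is the construction of two potentials with the same polynomial correction, one running forwards in time and one backwards. Exponential potentials are standard in prediction theory [2, 9]. Our lower bounds use the usual follow-the-leader identities [9], with an expansion like the one Grünwald and de Rooij [8] obtained for the logarithmic loss. In a different model, Gurel-Gurevich, Peres and Zeitouni [10] showed that control can change the polynomial decay of a return probability.

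## 2 Predictive complexity

Logarithms are natural, and $K$ and $KM$ are measured in nats. The length of $x$ is $l(x)$. Following [1], we assume that the loss function $\lambda:\{0,1\}\times[0,1]\to[0,\infty)$ satisfies three conditions.

- **(L1)** It is computable and $\eta$-mixable for some $\eta>0$.
- **(L2)** $\lambda(0,0)=\lambda(1,1)=0$ and $\lambda(0,1)=\lambda(1,0)=a>0$.
- **(L3)** For each $\epsilon\in(0,1)$ there is $\delta(\epsilon)>0$ such that a prediction whose two losses are at most $a(1-\epsilon)$ has both losses at least $a\delta(\epsilon)$.

The total loss of a strategy $S$ on $x$ is $Loss_S(x)$. A *superloss process* is a function $L$ from strings to $[0,\infty]$ that vanishes on the empty string and has the following property: for each $x$, some prediction $\gamma$ satisfies $L(x\sigma)\ge L(x)+\lambda(\sigma,\gamma)$ for both $\sigma$. Such a process dominates $Loss_S$ for some strategy $S$, which need not be computable.

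**Proposition 1** [2]. *There is an upper semicomputable superloss process $KG$ such that, for every uniformly upper semicomputable family $L_u$ of superloss processes,*
$$KG(x)\le L_u(x)+K(u)/\eta+O(1).$$

The form for families follows from the minimality of $KG$ by applying it to the mixture $-\eta^{-1}\ln\sum_u e^{-K(u)-\eta L_u}$. We fix any such $KG$ and put
$$A_{n,k}=\{x: l(x)=n,\ KG(x)\le k\}.$$

We use three standard facts [7].

- **(K1)** Let $\mu\ge0$ be lower semicomputable. If $\sum_x\mu(x)<\infty$, then $K\le-\ln\mu+O(1)$. If $\mu(x0)+\mu(x1)\le\mu(x)$ for all $x$, then $KM\le-\ln\mu+O(1)$.
- **(K2)** $K(x)\le KM(x)+K(l(x))+O(1)$.
- **(K3)** If a fixed partial computable map sends every element of a finite set $Z\ne\emptyset$ to $u$, then some $x\in Z$ has $K(x)\ge K(u)+\ln\#Z-O(1)$.

For (K3), apply (K1) to the function $u\mapsto\sum_{x\mapsto u}e^{-K(x)}$.

The *generalized entropy* of $\lambda$ is
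$$G(p)=\min_\gamma\,[(1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)].$$
Let $h$ be the least nondecreasing concave function on $[0,\infty)$ such that $H(p)\le h(G(p))$ for all $p$.

A level $t$ is *regular* if $t=G(p)$ for some $p$ in an open interval $J\not\ni\frac12$ on which $G$ is $C^\infty$ and
$$G'\ne0,\qquad G''<0,\qquad h\circ G=H,\qquad h''\circ G<0 .$$
At such a level, put
$$v(t)=p(1-p)G'(p)^2,\qquad r(t)=\tfrac12p(1-p)|G''(p)|,$$
$$\alpha(t)=-\tfrac12h''(t)v(t)=\tfrac12-h'(t)r(t).\tag{1}$$
The last equality comes from differentiating $h\circ G=H$ twice. The two expressions show that $0<\alpha(t)<\frac12$.

We call the *loss function regular* if $\lambda(\sigma,p)=G(p)+(\sigma-p)G'(p)$, where

- $G\in C^\infty[0,1]$ is computable, $G(0)=0$, $G(p)=G(1-p)$, and $G''<0$ on $[0,1]$;
- $H\circ(G|_{[0,1/2]})^{-1}$ has a negative second derivative on $(0,b]$, where $b=G(\frac12)$.

This composition is smooth at $b$, because a smooth even function is a smooth function of the square of its argument [12]. It equals $h$ on $[0,b]$, and every $t\in(0,b)$ is a regular level. Derivatives at $b$ are taken from the left.

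A regular loss satisfies (L1)–(L3) with $a=G'(0)$. Indeed, its two losses are strictly monotone, and it is mixable because $p(1-p)|G''(p)|$ is bounded (see [11]). The functions $h,r,\alpha$ are computable, since derivatives of computable smooth functions on compact intervals are computable [14].

The square loss and the spherical loss are regular. With $u=1-2p$, their values of $h'(G(p))$ are, respectively,
$$\frac{2\,\mathrm{artanh}\,u}{u}\qquad\text{and}\qquad\frac{\sqrt{2(1+u^2)}\,\mathrm{artanh}\,u}{u}.$$
Both have a positive derivative in $u^2$, while $G$ has a negative one.

For a regular loss, $G(p)\sim ap$ as $p\to0$. The chain rule therefore gives, on $(0,b]$,
$$h'(t)\asymp\ln\frac{2b}t,\quad -h''(t)\asymp\frac1t,\quad h'''(t)=O(t^{-2}),\quad \alpha^{(i)}(t)=O(t^{-i})\ \ (i=0,1,2).\tag{2}$$
The functions $v$ and $r$ are smooth on $[0,b]$ and vanish at $0$. Also $v(b)=\alpha(b)=0$, so $h'(b)r(b)=\frac12$.

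## 3 Summary of results

Consider first the worst-case ratio
$$f_c(n)=\max_{l(x)=n}\frac{K(x)}{KG(x)+c}.$$

**Theorem 1.** *Assume (L1)–(L3), with $\delta(\epsilon)\ge e^{-C_1/\epsilon}$ for some $C_1>0$ and all $\epsilon\le\frac12$. Then, for every $c>a$,*
$$f_c(n)=\frac{\ln n-\ln\ln n}{a}+O(1).$$

The square loss qualifies, with $\delta(\epsilon)=\epsilon^2/4$. Adding $c$ to $KG$ on nonempty strings gives another version of predictive complexity, so $f_c$ is the ratio of [1] for that version. In particular, the lower bound $a^{-1}\ln n-O(1)$ in [1, Theorem 3] does not hold for all versions.

Some normalization is necessary. Mixing $KG$ with the constant prediction $0$, and giving the latter weight close to one, produces a version with $\sup_nKG(0^n)$ arbitrarily small. Since $K(0^n)\ge\ln n-O(1)$ infinitely often, for $c<a$ even the leading term of $f_c$ can fail.

Our main asymptotic result concerns the relative complexities
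$$h_n(t)=\max_{x\in A_{n,tn}}\frac{K(x)}n,\qquad \rho_n(t)=\frac{n}{\ln n}\,\bigl(h_n(t)-h(t)\bigr).$$

**Theorem 2.** *Assume (L1)–(L3), and let $t$ be a regular level.*

1. *Every limit point of $\rho_n(t)$ lies in $[-\alpha(t),\,1+\alpha(t)]$.*
2. *If $t$ is computable, then*
$$\liminf_n\rho_n(t)=-\alpha(t),\qquad\limsup_n\rho_n(t)=\tfrac12 .$$
3. *If $t$ is Martin-Löf random, and hence for almost every regular level,*
$$\liminf_n\rho_n(t)=\alpha(t),\qquad\limsup_n\rho_n(t)=1+\alpha(t).$$

Thus neither endpoint in part 1 can be improved. We make no second-order claim at levels that are not regular.

## 4 Non-linear inequalities

Until the proof of Theorem 1 at the end of this section, the loss function is regular. Section 5.3 transfers the estimates to regular levels of other losses. Write
$$B(q,\gamma)=G(\gamma)+(q-\gamma)G'(\gamma)-G(q)\asymp(q-\gamma)^2 .$$

The first lemma says that a prediction can change the mean and variance of the next loss only by paying a penalty $D$.

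**Lemma 1.** *Let $0<t\le b$, $\gamma\in[0,1]$, and $\xi_\sigma=\lambda(\sigma,\gamma)-t$. Define a number $D$ and a probability distribution $(q_0,q_1)$ by*
$$e^{-h(t)-h'(t)\xi_\sigma}=e^{-D}q_\sigma .$$
*Then $D\ge0$. With $\Delta=\sqrt{tD}+D$, expectations under this distribution satisfy, uniformly in $t$ and $\gamma$,*
$$\mathbf E\xi=O(\Delta),\qquad \mathbf E\xi^2=v(t)+O(\Delta).$$

*Proof.* Put $q=q_1$ and $s=G(q)$. Then $H(q)=h(s)$ and $\mathbf E\xi=s-t+B(q,\gamma)$. Taking logarithms in the definition of $D$ and averaging gives
$$D=[h(t)+h'(t)(s-t)-h(s)]+h'(t)B(q,\gamma).$$
By (2), $h(y)+c_1y\ln y$ is concave for some $c_1>0$. The bracket is therefore at least
$$c_1\bigl(s\ln(s/t)-s+t\bigr)\ge c_1(\sqrt s-\sqrt t)^2.$$
Hence $D\ge0$, and both $(\sqrt s-\sqrt t)^2$ and $(q-\gamma)^2$ are $O(D)$. It follows that $s-t=O(\Delta)$ and $\mathbf E\xi=O(\Delta)$.

The variance of $\xi$ is $q(1-q)G'(\gamma)^2=v(s)+O(s\sqrt D)$. Here $s=O(\sqrt s)=O(\sqrt t+\sqrt D)$, and $v$ is Lipschitz. So the variance is $v(t)+O(\Delta)$. Finally, $(\mathbf E\xi)^2\le a|\mathbf E\xi|=O(\Delta)$. □

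For an integer $n\ge0$ and a real $k\ge1$, define
$$(\Phi,\Gamma)(n,k)=\begin{cases}\bigl(nh(k/n),\ \alpha(k/n)\ln k\bigr),&k\le bn,\\ \bigl(n\ln2+h'(b)(k-bn),\ 0\bigr),&k\ge bn.\end{cases}$$
For $\kappa=\pm1$, define the potentials
$$W_\kappa(n,k)=\exp\bigl(-\kappa\Phi(n,k)-\Gamma(n,k)+\kappa k^{-1/4}\bigr).$$

**Lemma 2.** *There is an integer $k_0\ge a+1$ such that, for $k\ge k_0$, $\kappa=\pm1$, $n+\kappa\ge0$, and every $\gamma$,*
$$\sum_\sigma W_\kappa\bigl(n+\kappa,\ k+\kappa\lambda(\sigma,\gamma)\bigr)\le W_\kappa(n,k).\tag{3}$$
*Moreover, $W_{+1}(n,k)$ decreases in $k$ for $k\ge k_0$.*

The proof is in Section 5.1.

Let $N(n,k)$ be the maximum, over all strategies $S$, of $\#\{x:l(x)=n,\ Loss_S(x)\le k\}$. Thus $\#A_{n,k}\le N(n,k)$.

Whenever $n$ and $k$ are given, we abbreviate
$$t=k/n,\qquad\alpha=\alpha(t),\qquad\theta=h'(t).$$
Our error term will be $O(\theta)$. This is the effect on $nh(k/n)$ of changing $k$ by a constant, so it matches the precision to which $KG$ is defined. It is $O(1)$ when $t$ is bounded away from zero.

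**Proposition 2.** *Let $1\le k\le bn$.*

1. $\ln N(n,k+1)\le nh(t)-\alpha\ln n+O(\theta)$.
2. *Let $L$ be a fixed upper semicomputable superloss process. If $l(x)=n$ and $L(x)\le k$, then $KM(x)\le nh(t)+\alpha\ln n+O(\theta)$.*

*Proof.* We have $N(n,k)=0$ for $k<0$, and
$$N(n,k)\le\sup_\gamma\sum_\sigma N(n-1,k-\lambda(\sigma,\gamma)).$$
Also $W_{-1}(0,k)\ge e^{-1}$ for $k\ge1$. Induction using (3) gives $N(n,k)\le eW_{-1}(n,k+k_0)$ for all $k\ge0$.

By Lemma 2, the function $\mu(x)=W_{+1}(l(x),L(x)+k_0)$ is lower semicomputable and satisfies $\mu(x0)+\mu(x1)\le\mu(x)$. By (K1), $L(x)\le k$ implies
$$KM(x)\le\Phi(n,k+k_0)+\Gamma(n,k+k_0)+O(1).$$

By concavity and (2), increasing $k$ by a constant changes $\Phi$ by $O(\theta)$ and $\Gamma$ by $O(1)$. Since $\ln k=\ln n+O(\theta)$, both statements follow. □

A single strategy cannot attain the first bound at many lengths. We show this by a discrete version of Tanaka's local time argument.

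**Proposition 3.** *Fix $t\in(0,b)$. For every strategy $S$ and every $m\ge1$,*
$$\sum_{n<m}e^{-nh(t)}\,\#\{x:l(x)=n,\ Loss_S(x)\le tn+1\}=O(\sqrt m).$$

*Proof.* We may assume that $m$ is large. Put $z=m^{-1/2}$, $g(y)=\sqrt{1+y^2}$, $Y(x)=Loss_S(x)-t\,l(x)$, and
$$U(x)=\exp\bigl(-l(x)h(t)-h'(t)Y(x)-zg(Y(x))\bigr).$$
Since $g''=g^{-3}$, there is $c_1>0$ such that, for $|\xi|\le a$,
$$g(y+\xi)-g(y)\ge g'(y)\xi+c_1g(y)^{-3}\xi^2.$$
Apply Lemma 1 to the prediction made after $x$, and write $g=g(Y(x))$. Using $|g'|\le1$, we obtain
$$\frac{U(x0)+U(x1)}{U(x)}\le e^{-D}\bigl(1-c_1v(t)zg^{-3}+O(z\Delta+z^2)\bigr)\le1+Cz^2-c_2zg^{-3},$$
with constants $C,c_2>0$. The last step uses $v(t)>0$ and the fact that the $O(z\Delta)$ term is at most $D+O(z^2)$.

Hence $u_n=\sum_{l(x)=n}U(x)$ satisfies $u_{n+1}\le(1+C/m)u_n$, so $u_n=O(1)$ for $n\le m$. Summing the displayed inequality now gives
$$z\sum_{l(x)<m}U(x)\,g(Y(x))^{-3}=O(1).$$
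If $Y(x)\le1$ and $z\le h'(t)/2$, the summand is at least a positive constant times $e^{-l(x)h(t)}$. □

For lower bounds, let $T_{n,j}$ be the set of strings of length $n$ with $j$ ones. We use two strategies.

- $F$ predicts the frequency of ones in the past, starting with $0$.
- $S_{n,j}$ assumes that the string belongs to $T_{n,j}$ and predicts the frequency of ones in its unread part. It predicts $\frac12$ after step $n$, or if the assumption is refuted.

**Lemma 3.** *There is $C_0$ such that, for $1\le j\le n/2$ and $s=G(j/n)$, each of the inequalities*
$$Loss_F(x)\le ns+r(s)\ln n+C_0,\qquad Loss_{S_{n,j}}(x)\le ns-r(s)\ln n+C_0$$
*holds for at least half of the strings $x\in T_{n,j}$.*

The proof is in Section 5.2. We enlarge $C_0$ so that the first inequality also holds with $KG$ in place of $Loss_F$.

**Proposition 4.** *There is $c_0$ such that the following statements hold for $c_0\le k\le bn$.*

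1. $\ln N(n,k)\ge nh(t)-\alpha\ln n-O(\theta)$.
2. *If $k$ is an integer, there is $j$ with $K(n,k)\le K(n,j)+O(1)$ and*
$$\ln\#(A_{n,k}\cap T_{n,j})\ge nh(t)-(1-\alpha)\ln n-O(\theta).$$

*Proof.* Put $k^\pm=k\pm r(t)\ln n-C_0-1$, with the upper sign for part 1 and the lower sign for part 2.

Suppose first that $k^\pm\le bn$, as is always the case for the lower sign. Take the largest $j\le n/2$ with $nG(j/n)\le k^\pm$, and put $s=G(j/n)$. Then
$$ns-k=\pm r(t)\ln n+O(1)=O(t\ln n+1).\tag{4}$$
If $c_0$ is large, so is $n$. In that case $j$ exists, $j\ge1$, $t/2\le s\le2t$, and $|r(s)-r(t)|\ln n\le1$.

By Lemma 3, half of $T_{n,j}$ satisfies $Loss_{S_{n,j}}\le k$ for the upper sign, and $KG\le k$ for the lower sign. Stirling's formula gives $\ln\#T_{n,j}\ge nh(s)-\frac12\ln n-O(1)$. By (1), (2) and (4),
$$nh(s)=nh(t)+\theta(ns-k)+O\bigl((ns-k)^2/k\bigr)=nh(t)\pm(\tfrac12-\alpha)\ln n+O(\theta).$$
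This proves both counts. In part 2 we have $k=ns+r(s)\ln n+O(1)$, so $(n,j)$ determines $k$ up to a bounded number of choices.

It remains to prove part 1 when $k^+>bn$. Then $b-t=O(\ln n/n)$, so $bn-k+C_0<r(b)\ln(n-1)$ for large $n$. Let $m\le n$ be the least positive even integer with $r(b)\ln m\ge bn-k+C_0$. By Lemma 3, $S_{m,m/2}$ has loss at most $k$ on at least $\frac12\binom m{m/2}2^{n-m}$ strings of length $n$. Since $h'(b)r(b)=\frac12$, the logarithm of this number is
$$n\ln2-h'(b)(bn-k)-O(1)\ge nh(t)-O(1).\qquad\square$$

The strategy $S_{n,j}$ needs a description of $n$ and $j$. We can place this description in the string itself, where it also contributes to $K$.

**Proposition 5.** *For fixed $t\in(0,b)$,*
$$nh_n(t)\ge nh(t)-\alpha(t)\ln n-O(\ln\ln n).$$

*Proof.* Let $t=G(p)$ with $p<\frac12$, and put $j_0=\lfloor pn\rfloor$. Let $\pi$ be a shortest program for $(n,j_0)$, of $w$ bits. Take the least $m$ such that $\binom mi\ge2^w$, where $i=\lfloor pm\rfloor$. By Stirling's formula,
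$$m=O(\ln n),\qquad mh(t)\le K(n,j_0)+O(\ln\ln n).$$
Let $y$ be the element of $T_{m,i}$ whose lexicographic rank has binary expansion $\pi$.

Apply the first case of the proof of Proposition 4(1) with length $n'=n-m$ and budget $k'=tn'-C\ln\ln n$. It gives $j=j_0+O(\ln n)$ and a set $Z$ of strings of length $n'$ on which $S_{n',j}$ has loss at most $k'$, where
$$\ln\#Z\ge n'h(t)-\alpha(t)\ln n-O(\ln\ln n).$$

Put $u=(m,i,w,j-j_0)$. For large $n$ we have $K(u)\le C'\ln\ln n$, with $C'$ independent of $C$. Let $L_u$ be the loss of the following procedure: predict $i/m$ for $m$ steps, decode $(n,j_0)$ from the outcomes seen, and then follow $S_{n',j}$. If decoding fails or does not halt, let $L_u=\infty$ after step $m$. These are uniformly upper semicomputable superloss processes.

For $z\in Z$,
$$L_u(yz)\le mG(i/m)+k'\le tn-C\ln\ln n .$$
Choose $C>C'/\eta$. Proposition 1 then gives $yz\in A_{n,tn}$ for large $n$.

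The pair $(u,yz)$ determines $(n,j_0)$. By (K3), some $z\in Z$ satisfies
$$K(yz)\ge K(n,j_0)+\ln\#Z-O(\ln\ln n)\ge nh(t)-\alpha(t)\ln n-O(\ln\ln n).\qquad\square$$

We can now state the finite results. Their constants do not depend on $n$ or $k$.

**Theorem 3.** *For a regular loss and $c_0\le k\le bn$,*
$$\ln N(n,k)=nh(t)-\alpha\ln n+O(\theta).$$

*Proof.* Combine Propositions 2(1) and 4(1). □

**Theorem 4.** *Let the loss be regular, and let $k$ be an integer with $c_0\le k\le bn$. Put $R(n,k)=\max_{x\in A_{n,k}}K(x)-nh(t)$. Then*
$$\max_{x\in A_{n,k}}KM(x)\le nh(t)+\alpha\ln n+O(\theta),\tag{5}$$
$$R(n,k)\le\min\{K(n)+\alpha\ln n,\ K(n,k)-\alpha\ln n\}+O(\theta),\tag{6}$$
$$R(n,k)\ge K(n,k)-(1-\alpha)\ln n-O(\theta).\tag{7}$$
*Moreover, fix $\epsilon>0$. For every $n$ and $c_0\le m\le bn/2$, all but $\epsilon m$ of the integers $k\in[m,2m]$ give equality in (5) and satisfy*
$$R(n,k)=K(n)+\alpha\ln n+O(\theta).\tag{8}$$
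*In this last statement the constants depend on $\epsilon$.*

*Proof.* Inequality (5) is Proposition 2(2). Together with (K2), it gives the first bound in (6).

The set $\{x:l(x)=n,\ KG(x)<k+1\}$ can be enumerated from $(n,k)$, and Proposition 2(1) gives a computable bound on its size. Describing $x$ by $(n,k)$ and its index in this enumeration gives the second bound in (6). Inequality (7) follows from Proposition 4(2) and (K3).

By (K3), at most $O(me^{-C})$ integers $k\in[m,2m]$ have $K(n,k)<K(n)+\ln m-C$. Choose $C$ so that this number is at most $\epsilon m$. For the other $k$, (6) and (7) give (8), because $\ln(n/m)=O(\theta)$. Then (K2) gives equality in (5). □

*Proof of Theorem 2.* We treat regular losses here and complete the proof in Section 5.3. Put $k=\lfloor tn\rfloor$. Since $A_{n,k}\subseteq A_{n,tn}\subseteq A_{n,k+1}$, the bounds (6) and (7) apply to $n(h_n(t)-h(t))$, with error $O(1)$.

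Part 1 follows from Proposition 5, inequality (6), and $K(n)\le\ln n+O(\ln\ln n)$.

Let $t$ be computable. When $n$ is a power of two, $K(n,k)=O(\ln\ln n)$. So (6) and part 1 give $\liminf\rho_n=-\alpha(t)$.

For the upper limit, assign weight $e^{-nh(t)}n^{-1/2}(\ln n)^{-2}$ to each string of length $n\ge2$ with $KG(x)<tn+1$. These weights are lower semicomputable. Proposition 3, applied to dyadic ranges of lengths, shows that their sum is finite. By (K1),
$$nh_n(t)\le nh(t)+\tfrac12\ln n+2\ln\ln n+O(1).$$
Conversely, write $t=G(p)$ with $p<\frac12$; then $p$ is computable. The constant prediction $p$ has loss $nt+(j-pn)G'(p)$ on $T_{n,j}$. Hence $T_{n,j}\subseteq A_{n,tn}$ for $j=\lfloor pn\rfloor-C$, where $C$ is a large integer constant. By (K3),
$$nh_n(t)\ge nh(t)-\tfrac12\ln n+K(n)-O(1).$$
Since $K(n)\ge\ln n$ infinitely often, part 2 follows.

Let $t$ be Martin-Löf random. The Levin–Schnorr theorem [7] gives $K(i,\lfloor2^it\rfloor)\ge i\ln2-O(1)$. For $2^i\le n<2^{i+1}$, the number $\lfloor2^ik/n\rfloor$ is either $\lfloor2^it\rfloor$ or $\lfloor2^it\rfloor-1$. Thus $K(n,k)\ge\ln n-O(1)$, and (7) gives $\liminf\rho_n\ge\alpha(t)$. Along powers of two, (6) gives the reverse inequality.

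Finally, the map $(n,k)\mapsto(i,\lfloor2^ik/n\rfloor)$ takes the same value on at least half of the $2^i$ pairs in this range. By (K3), one of them has $K(n,k)\ge2\ln n-O(1)$. Now (7) and part 1 give $\limsup\rho_n=1+\alpha(t)$. □

*Proof of Theorem 1.* Regularity is not used here. We claim that for all large $s$ and every $\gamma$,
$$\sum_\sigma e^{-s\lambda(\sigma,\gamma)/a}\le1+e^{2C_1-s}.$$
Write the larger of the two losses as $a(1-\epsilon)$.

- If $\epsilon\le2C_1/s$, the claim is immediate.
- If $2C_1/s<\epsilon\le\frac12$, the smaller loss is at least $ae^{-s/2}$. The sum is then at most $\exp(-se^{-s/2})+e^{-s/2}\le1$.
- If $\epsilon>\frac12$, the sum is at most $2e^{-s\delta(1/2)}\le1$.

It follows that $\sum_{l(x)=n}e^{-sKG(x)/a}\le\exp(ne^{2C_1-s})$. Fix a rational $\beta$ with $0<\beta<c/a-1$. Take $s=\ln n-\ln\ln n+C$, where the integer $C$ satisfies $e^{2C_1-C}\le\beta$. The last sum is then at most $n^\beta$. By (K1), for large $n$,
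$$K(x)\le\frac saKG(x)+(1+\beta)\ln n+2\ln\ln n+O(1)\le\frac sa\,(KG(x)+c).$$
This is the upper bound.

For the lower bound, take $m=\lceil\ln n\rceil$. All strings in $T_{n,m}$ have $KG\le am+O(1)$, and one of them has $K\ge m\ln(n/m)-O(1)$. Its ratio is at least $a^{-1}(\ln n-\ln\ln n)-O(1)$. □

## 5 Appendix

### 5.1 Proof of Lemma 2

Throughout, $k$ is large and $z=(\ln k)/k$. By (2), $\partial_k\Gamma=O(z)$, while $\partial_k\Phi\ge h'(b)>0$. This proves the monotonicity statement.

Write $\lambda=\lambda(\sigma,\gamma)\in[0,a]$ and $(n_1,k_1)=(n+\kappa,k+\kappa\lambda)$. Let $Q$ be the left side of (3) divided by its right side. The last term in the exponent of $W_\kappa$ changes by
$$\kappa\bigl(k_1^{-1/4}-k^{-1/4}\bigr)=-\tfrac14\lambda k^{-5/4}+O(\lambda k^{-9/4}),\tag{9}$$
and this change is never positive.

*Case 1: $k\le bn-a$.* Use Lemma 1 at $t=k/n$. Then $k_1/n_1=t+\kappa\xi/n_1$ lies in $[t/2,b]$, and $|\xi|\le\lambda+t=O(1)$. Taylor's formula and (2) give
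$$\Phi(n_1,k_1)-\Phi(n,k)=\kappa\bigl(h(t)+h'(t)\xi\bigr)+\frac{h''(t)\xi^2}{2n}+O\Bigl(\frac{\lambda+t}{k^2}\Bigr),$$
$$\Gamma(n_1,k_1)-\Gamma(n,k)=\kappa\Bigl(\frac{\alpha'(t)\xi\ln k}{n}+\frac{\alpha(t)\lambda}{k}\Bigr)+O\Bigl(\frac{(\lambda+t)\ln k}{k^2}\Bigr).$$
Put
$$X=-\frac{h''(t)\xi^2}{2n}-\frac{\alpha'(t)\xi\ln k}{n}-\frac{\alpha(t)\lambda}{k}.$$
By (2), $X=O((\lambda+t)z)$. Expanding the exponential and using (9), we get
$$Q=e^{-D}\,\mathbf E\bigl[1+\kappa X-\tfrac14\lambda k^{-5/4}+O((\lambda+t)z^2)\bigr].$$
By Lemma 1 and (1), the main terms of $\mathbf EX$ cancel:
$$\mathbf EX=-\frac{h''(t)v(t)}{2n}-\frac{\alpha(t)t}{k}+O(z\Delta)=O(z\Delta).$$
Since $\mathbf E\lambda=t+O(\Delta)$, we obtain
$$\ln Q\le-D+Cz(\sqrt{tD}+D)+Ctz^2-\tfrac14tk^{-5/4}.$$
Now $Cz\sqrt{tD}\le D/2+C^2tz^2/2$, and $Cz\le\frac12$ for large $k$. Therefore
$$\ln Q\le t\bigl(C'z^2-\tfrac14k^{-5/4}\bigr)\le0.$$

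*Case 2: $k\ge bn+a$.* At both points, $\Gamma=0$ and $\Phi$ equals the linear function $\Phi_0(n,k)=n\ln2+h'(b)(k-bn)$. Lemma 1 at $t=b$, together with the sign of (9), gives $Q\le e^{-D}\le1$.

*Case 3: $|k-bn|<a$.* Here $n\asymp k$. Use Lemma 1 at $t=b$, so that $\xi=\lambda-b$. For bounded $y=bn-k$, write $y_+=\max(y,0)$. Taylor's formula at $b$ gives
$$\Phi-\Phi_0=\frac{h''(b)y_+^2}{2n}+O(k^{-2}),\qquad \Gamma=-\frac{\alpha'(b)y_+\ln k}{n}+O(k^{-2}\ln k).$$
In one step, $y_+$ changes by at most $|\xi|$. So both $\Phi-\Phi_0$ and $\Gamma$ change by $O(z|\xi|+z^2)$.

Since $v(b)=0$ and $\xi$ is bounded, Lemma 1 gives $\mathbf E\xi^2=O(\sqrt D)$, and hence $\mathbf E|\xi|=O(D^{1/4})$. Using (9),
$$\ln Q\le-D+CzD^{1/4}+Cz^2-\tfrac b4k^{-5/4}\le C'z^{4/3}-\tfrac b4k^{-5/4}\le0.\qquad\square$$

### 5.2 Proof of Lemma 3

Put $p=j/n$. Let $p_i$ be the frequency of ones among $x_1,\dots,x_i$, with $p_0=0$. On these $i$ outcomes, a constant prediction $\gamma$ has loss $i(G(p_i)+B(p_i,\gamma))$. Taking $\gamma=p_{i-1}$ and then $\gamma=p_i$, and telescoping, gives
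$$\sum_i\lambda(x_i,p_{i-1})=ns+\sum_iiB(p_i,p_{i-1}),$$
$$\sum_i\lambda(x_i,p_i)=ns-\sum_i(i-1)B(p_{i-1},p_i).$$
The first left side is $Loss_F(x)$. The second is the loss of $S_{n,j}$ on the reversal of $x$, and reversal permutes $T_{n,j}$.

Since $p_i-p_{i-1}=(x_i-p_{i-1})/i$, the $i$th summand on either right side equals
$$\frac{|G''(p)|(x_i-p)^2}{2i}+O\Bigl(\frac{|p_{i-1}-p|}{i}+\frac1{i^2}\Bigr).$$
We have $(x_i-p)^2=p(1-p)+(1-2p)(x_i-p)$. Summation by parts gives
$$\sum_{i\le n}\frac{x_i-p}{i}=\sum_{i<n}\frac{p_i-p}{i+1}.$$
Thus both sums on the right equal $r(s)\ln n+O(1+V)$, where $V=\sum_{i\le n}|p_i-p|/i$.

Under the uniform distribution on $T_{n,j}$, the variance of $p_i$ is at most $1/(4i)$. Hence $\mathbf EV=O(1)$, and Markov's inequality completes the proof. □

### 5.3 Proof of Theorem 2 for other loss functions

Let $t=G(p_0)$ be a regular level, with $p_0\in J$. Exchanging the two outcomes if necessary, assume $J\subset(0,\frac12)$. We construct a regular loss $\lambda^*$ with entropy $G^*$, and a computable number $d\ge0$, such that
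$$G^*\le G+d\ \text{ on }[0,1],\qquad G^*=G+d\ \text{ near }p_0.\tag{10}$$

*Construction.* On $J$, put $\tau=G'/H'=1/(h'\circ G)$ and $\omega=(\ln\tau)'$. The conditions $h''<0$ and $G''<0$ are equivalent to
$$0<\omega<|H''|/H'.\tag{11}$$
Choose rational points $p_1<p_0<p_2$ in $J$. Let $\underline\tau$ equal $\tau$ on $[p_1,p_2]$, and extend it by constants on both sides. Define $\underline G$ on $[0,\frac12]$ by $\underline G'=\underline\tau H'$ and $\underline G=G$ on $[p_1,p_2]$.

Since $h$ is concave and $H\le h\circ G$, we have
$$G(p)\ge G(q)+\tau(q)\bigl(H(p)-H(q)\bigr)\qquad(q\in J,\ p\in[0,1]).$$
Consequently $G(p)\ge\underline G(\min\{p,1-p\})$ for all $p$.

Let $\omega_{\rm sq}$ be the function $\omega$ for the square loss. It satisfies (11) on $(0,\frac12)$ and is integrable near $\frac12$. Choose two computable smooth functions.

- The function $\chi$ has values in $[0,1]$, is supported in $(p_1,p_2)$, and equals $1$ on an interval $J_0$ with rational endpoints and with $p_0$ in its interior.
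- For small rational $\epsilon>0$, the function $\chi_\epsilon$ has values in $[\epsilon,1]$, equals $\epsilon$ on $[\epsilon,\frac12-\epsilon]$, and equals $1$ near $0$ and $\frac12$.

Put $\omega_\epsilon=\chi\omega+(1-\chi)\chi_\epsilon\omega_{\rm sq}$. This function satisfies (11) on $(0,\frac12)$. Define $\tau_\epsilon$ and $G_\epsilon$ by
$$(\ln\tau_\epsilon)'=\omega_\epsilon,\qquad G_\epsilon'=\tau_\epsilon H',\qquad(\tau_\epsilon,G_\epsilon)=(\tau,G)\ \text{ on }J_0.$$

For small $\epsilon$ we have $\omega_\epsilon\le\omega$ on $[p_1,p_2]$. Integrating away from $J_0$ gives $G_\epsilon\le G$ on that interval.

As $\epsilon\to0$, the functions $\tau_\epsilon$ converge boundedly to a function with logarithmic derivative $\chi\omega$. This limit is strictly above $\underline\tau$ on $(0,p_1]$ and strictly below it on $[p_2,\frac12)$. So $G_\epsilon$ converges uniformly to a function strictly below $\underline G$ on $[0,p_1]\cup[p_2,\frac12]$. We can therefore fix $\epsilon$ with $G_\epsilon\le\underline G$ throughout $[0,\frac12]$.

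Put $d=-G_\epsilon(0)\ge0$ and $G^*=G_\epsilon+d$, and extend $G^*$ symmetrically to $[0,1]$. Near $0$ and near $\frac12$, the function $G^*$ is a constant plus a positive multiple of $p(1-p)$. Together with (11), this shows that $G^*$ defines a regular loss $\lambda^*$. It satisfies (10). Near $t+d$, its functions $h,r,\alpha$ are those of $\lambda$ with the argument shifted by $d$.

*Upper bounds.* For every prediction $\gamma$, the affine function
$$p\mapsto(1-p)\lambda(0,\gamma)+p\lambda(1,\gamma)+d$$
majorizes $G^*$ on $[0,1]$. It therefore majorizes a tangent of $G^*$ there. Hence $KG(x)+d\,l(x)$ is an upper semicomputable superloss process for $\lambda^*$. Propositions 2 and 3, applied to $\lambda^*$ near the level $t+d$, give all the upper bounds used in the proof of Theorem 2.

*Lower bounds.* For $\gamma\in J_0$, the numbers $\lambda^*(\sigma,\gamma)-d$ are the values at $\sigma=0,1$ of the tangent to $G$ at $\gamma$. They are therefore the $\lambda$-losses of a prediction attaining the minimum in $G(\gamma)$. Charge these amounts for predictions in $J_0$, and charge $a$ for every other prediction. This turns each strategy used in our lower bounds into a superloss process for $\lambda$, with the same computability properties.

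Let $j/n$ be close to $p_0$, and choose a string uniformly from $T_{n,j}$. By Hoeffding's inequality for sampling without replacement [13], the probability that its first $i$ symbols have a frequency of ones outside $J_0$ decays exponentially in $i$. So $F$ and $S_{n,j}$ each make an expected $O(1)$ predictions outside $J_0$.

By Markov's inequality, Lemma 3 therefore holds for the new processes, with a larger $C_0$ and with a quarter in place of a half. The constant predictions used in Proposition 5 and in part 2 of Theorem 2 lie in $J_0$ for large $n$. Thus the proofs of (7), Proposition 5 and the lower bound in part 2 apply unchanged near $t$. This completes the proof of Theorem 2. □

## References

[1] Vyugin, M.V., V'yugin, V.V. (2001) Non-linear inequalities between predictive and Kolmogorov complexity. *Electronic Colloquium on Computational Complexity*, Report TR01-052. Conference version in *Proc. ALT 2001*.

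[2] Vovk, V., Watkins, C.J.H.C. (1998) Universal portfolio selection. *Proc. COLT 1998*, 12–23.

[3] Kalnishkan, Y. (1999) General linear relations among different types of predictive complexity. *Proc. ALT 1999*, LNAI 1720, 323–334.

[4] Fortnow, L., Lutz, J.H. (2005) Prediction and dimension. *J. Comput. Syst. Sci.* 70, 570–589.

[5] Kalnishkan, Y., Vyugin, M.V., Vovk, V. (2014) Generalised entropies and asymptotic complexities of languages. *Information and Computation* 237, 101–141.

[6] Kalnishkan, Y., Vovk, V., Vyugin, M.V. (2005) How many strings are easy to predict? *Information and Computation* 201, 55–71.

[7] Li, M., Vitányi, P. (1997) *An Introduction to Kolmogorov Complexity and Its Applications*, 2nd edition. Springer.

[8] Grünwald, P., de Rooij, S. (2005) Asymptotic log-loss of prequential maximum likelihood codes. arXiv:cs/0502004.

[9] Cesa-Bianchi, N., Lugosi, G. (2006) *Prediction, Learning, and Games*. Cambridge University Press.

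[10] Gurel-Gurevich, O., Peres, Y., Zeitouni, O. (2013) Localization for controlled random walks and martingales. arXiv:1309.4512.

[11] Vovk, V. (2015) The fundamental nature of the log loss function. arXiv:1502.06254.

[12] Whitney, H. (1943) Differentiable even functions. *Duke Math. J.* 10, 159–160.

[13] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[14] Pour-El, M.B., Richards, J.I. (1989) *Computability in Analysis and Physics*. Springer.
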